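# LINEAR FUNCTIONALS OF THE MATRIX ABSOLUTE VALUE AS DIFFERENCES OF CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

The entries of the absolute value of a vector are convex functions, but the entries of the absolute value $|X|$ of a real symmetric $n\times n$ matrix are not. This paper determines how large a function $\phi$ must be for both $\phi(X)\pm\operatorname{Trace}(C|X|)$ to be convex, size being measured by the Lipschitz constant in the trace norm. The first part constructs an explicit $\phi$ of size $(2/\pi)\log n+O(\log\log n)$ for every symmetric $C$ of spectral norm at most one. The second part shows that $2/\pi$ is optimal over this class, and that for each symmetric $C$ the least size is $\|C\|+(\lambda_{\max}(C)-\lambda_{\min}(C))\log n$ up to absolute factors. Thus a single entry of $|X|$, or of the semidefinite projection, already needs size of order $\log n$, although it is Lipschitzian with constant at most one.

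*Key words.* Matrix functions, difference of convex functions, semismoothness, semidefinite projection.

**1. Introduction.** Let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices. The absolute value $|X|=\sqrt{X^2}$ and the semidefinite projection $[X]_+=(X+|X|)/2$ are the basic nonsmooth functions of semidefinite complementarity. Sun and Sun (2002) proved that they are strongly semismooth. Chen, Qi, and Tseng (2003) and Ding, Sun, Sun, and Toh (2020) extended this to wider classes of matrix functions.

For vectors, semismoothness has a simple explanation: each entry of $|x|$ is convex, and convex functions are semismooth (Mifflin 1977). For matrices the explanation fails, and the analysis of Sun and Sun has to follow the eigenvectors through a perturbation. We ask how much convexity is missing. For $C\in\mathcal S^n$ let
$$f_C(X):=\langle C,|X|\rangle ,$$
and let $\operatorname{dc}(C)$ be the infimum of the trace-norm Lipschitz constants of the functions $\phi$ for which $\phi+f_C$ and $\phi-f_C$ are convex. Put $\omega(C):=\lambda_{\max}(C)-\lambda_{\min}(C)$. We prove that, for all $n\ge2$ and all $C\in\mathcal S^n$,
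$$c^{-1}\big(\|C\|+\omega(C)\log n\big)\le\operatorname{dc}(C)\le c\big(\|C\|+\omega(C)\log n\big)\tag{1}$$
with an absolute constant $c$, and that
$$\sup_{\|C\|\le1}\operatorname{dc}(C)=\frac2\pi\log n+O(\log\log n)\qquad(n\to\infty).\tag{2}$$

The closest earlier results are of first order. The absolute value is not Lipschitzian in the spectral norm or the trace norm uniformly in $n$, and the best constant has order $\log n$ (McIntosh 1971, Kato 1973, Davies 1988, Mathias 1993). Caspers, Potapov, Sukochev, and Zanin (2015) obtained the corresponding weak-type estimate. Since $\operatorname{dc}(C)+\|C\|$ bounds the Lipschitz constant of $f_C$, the upper bound in (2) strengthens the logarithmic Lipschitz estimate to a second-order one. It shows that, in the worst case, convexification costs asymptotically no more than Lipschitz continuity. For an individual $C$ the two costs can be far apart. The entry $|X|_{11}$ has Lipschitz constant one, yet (1) assigns it the full order $\log n$.

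Differences of convex functions and their control functions go back to Hartman (1959) and Veselý and Zajíček (1989); Nouiehed, Pang, and Razaviyayn (2019) give many examples from optimization. Dolgopolik (2021) and Correa, López, and Pérez-Aros (2022) develop semidefinite programming for matrix functions with such decompositions. We know of no earlier estimate of $\operatorname{dc}(C)$.

Section 2 contains definitions and elementary properties. In §3 we write $f_C$ as the derivative of a family of norms, continue the family to a complex strip, and interpolate. Holomorphic families of this kind are familiar from the Kato square root problem (McIntosh 1972), and the interpolation formula is a damped version of the one behind Bernstein's inequality (Boas 1954, Chapter 11). The lower bounds are proved in §4. They use the Hilbert matrix, as is customary for triangular truncation (Kwapień and Pełczyński 1970). The treatment of a single entry was suggested by the logarithmic growth of matrix paraproducts (Mei 2006). Consequences are collected in §5.

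We use the following notation.

- $\langle A,B\rangle=\operatorname{Trace}(AB)$ on $\mathcal S^n$. The spectral, Frobenius, and trace norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_1$. "$L$-Lipschitzian" always refers to $\|\cdot\|_1$.
- $e_k$ is a coordinate vector, and $E_k:=e_ke_k^T$.
- $f'(X;H)$ is a directional derivative. For smooth $f$, the first two derivatives of $t\mapsto f(X+tH)$ at $0$ are $f'[H]$ and $f''[H,H]$.
- A matrix in $\mathcal S^n$ is *regular* if its eigenvalues are distinct and nonzero.
- $c,c_1$ are positive absolute constants, which may change from line to line.

**2. Control functions.**

DEFINITION 2.1. A function $\phi$ *controls* $f$ on a convex set if $\phi+f$ and $\phi-f$ are convex there. The *dc constant* $\operatorname{dc}(C)$ is the infimum of all $L$ such that some $L$-Lipschitzian function controls $f_C$ on $\mathcal S^n$.

If $\phi$ controls $f$, then $\phi$ is convex and $f$ is the difference of the convex functions $(\phi\pm f)/2$. Conversely, a difference of two convex functions is controlled by their sum. A control function satisfies
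$$\Big|\frac{f(X)+f(Y)}2-f\Big(\frac{X+Y}2\Big)\Big|\le\frac{\phi(X)+\phi(Y)}2-\phi\Big(\frac{X+Y}2\Big).\tag{3}$$

EXAMPLE 2.2. On diagonal matrices, $f_C(X)=\sum_iC_{ii}|X_{ii}|$ is controlled by $\|C\|\,\|X\|_1$. This is why the trace norm is the natural scale. On the other hand,
$$X=\begin{pmatrix}0&t\\t&1\end{pmatrix}\quad\text{gives}\quad|X|_{11}=\frac{2t^2}{\sqrt{1+4t^2}},$$
which is neither convex nor concave in $t$.

PROPOSITION 2.3. (a) *The function $\operatorname{dc}$ is subadditive and absolutely homogeneous, and $\operatorname{dc}(I)\le1$.*

(b) *If $U$ has orthonormal columns, then $\operatorname{dc}(U^TCU)\le\operatorname{dc}(C)$.*

(c) *If an $L$-Lipschitzian $\phi$ controls $f_C$ on a ball around $0$, then $\phi'(0;\cdot)$ is sublinear, is $L$-Lipschitzian, and controls $f_C$ on $\mathcal S^n$.*

(d) *We have $\operatorname{dc}(C)\ge\|C\|$, and $f_C$ is $(\operatorname{dc}(C)+\|C\|)$-Lipschitzian.*

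PROOF. Part (a) is clear, since $f_I=\|\cdot\|_1$. Part (b) follows from $|UYU^T|=U|Y|U^T$. For (c), use the positive homogeneity of $f_C$ and let $t\downarrow0$ in $(\phi(t\,\cdot)-\phi(0))/t$.

For (d), let $\phi$ be an $L$-Lipschitzian control function. Applying (3) to $\pm vv^T$ with $\|v\|=1$ gives $|v^TCv|\le L$. The convex functions $\phi\pm f_C$ are bounded above by $\phi(0)+(L+\|C\|)\|\cdot\|_1$. Hence they are $(L+\|C\|)$-Lipschitzian, and so is half their difference. $\square$

We shall need two consequences of Theorems 4.6 and 4.7 of Sun and Sun (2002).

LEMMA 2.4. *Let $F(X):=|X|$. If $X=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ is nonsingular, then $F$ is differentiable at $X$ and*
$$F'[H]_{ij}=\frac{\lambda_i+\lambda_j}{|\lambda_i|+|\lambda_j|}H_{ij}.\tag{4}$$
*At every $X\in\mathcal S^n$ the function $F$ is directionally differentiable. With $\Pi$ the orthogonal projector onto $\ker X$,*
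$$F'(X;H)+F'(X;-H)=2|\Pi H\Pi|\succeq0.\tag{5}$$

**3. A control function of logarithmic size.** Throughout this section $n\ge2$ and $\|C\|\le1$.

**3.1. A holomorphic family of norms.** Put $\varepsilon:=1/\log(3n)$ and $b:=\pi/2-\varepsilon>1$. For complex $z$ with $|\operatorname{Im}z|\le b$, let
$$W:=e^{zC},\qquad\kappa:=2e^{|\operatorname{Re}z|}/\varepsilon .$$
Diagonalizing $C$ shows that
$$\|W\|\le\kappa,\qquad(W+W^*)/2\succeq\kappa^{-1}I.\tag{6}$$
We write $\alpha\lesssim\beta$ for $\alpha\le c\kappa^c\beta$. In particular, the implied constant depends on $n$ only through $\kappa$.

LEMMA 3.1. *Let $X\in\mathcal S^n$, $s>0$, and $D:=(X^2+s^2I)^{1/2}$. Then $R_\pm:=(X\mp isW)^{-1}$ exist, and the spectral norms of*
$$sR_\pm,\qquad DR_\pm,\qquad R_\pm D,\qquad D^{1/2}R_\pm D^{1/2}$$
*are at most $3\kappa^2$.*

PROOF. By (6), $|\operatorname{Im}x^*(X\mp isW)x|\ge s\|x\|^2/\kappa$. So $R=R_\pm$ exists and $s\|R\|\le\kappa$. Since $XR=I\pm isWR$, we get $\|DR\|\le\|XR\|+s\|R\|\le3\kappa^2$, and likewise for $RD$. Finally, $\|D^{1/2}RD^{1/2}\|^2$ is the spectral radius of $(DR)^*(RD)$. $\square$

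For nonsingular $X\in\mathcal S^n$ define
$$T:=W^{-1}X,\qquad A:=(T^2+s^2I)^{-1},\qquad g(X,s):=\operatorname{Trace}(T^2A)=n-s^2\operatorname{Trace}A,$$
$$\Phi_z(X):=\frac2\pi\int_0^\infty g(X,s)\,ds.$$
By Lemma 3.1, $T$ has no eigenvalue on the imaginary axis, and this persists under small complex perturbations of $(z,X)$. Locally uniformly in $(z,X)$, the integrand is bounded and is $O(s^{-2})$ at infinity. Thus $\Phi_z(X)$ is jointly holomorphic, and it may be differentiated under the integral sign.

LEMMA 3.2. *For real $t$ and nonsingular $X$,*
$$\Phi_t(X)=\|e^{-tC/2}Xe^{-tC/2}\|_1,\qquad\partial_z\Phi_z(X)\big|_{z=0}=-f_C(X).\tag{7}$$
*The first formula extends $\Phi_t$ to a norm on $\mathcal S^n$, and $\Phi_t+\Phi_{-t}\le2\cosh t\,\|\cdot\|_1$.*

PROOF. For $z=t$, the matrix $T$ is similar to $e^{-tC/2}Xe^{-tC/2}$. For real $\lambda$,
$$\frac2\pi\int_0^\infty\frac{\lambda^2\,ds}{\lambda^2+s^2}=|\lambda|=\frac2\pi\int_0^\infty\frac{2s^2\lambda^2\,ds}{(\lambda^2+s^2)^2}.$$
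The first equality gives the first formula. The second gives the other, because at $z=0$ we have $\partial_zg=-2s^2\operatorname{Trace}(CX^2A^2)$.

If $X=\sum_i\lambda_iv_iv_i^T$ is a spectral decomposition, then $\Phi_t(X)\le\sum_i|\lambda_i|\,v_i^Te^{-tC}v_i$. Add the same inequality for $-t$. $\square$

**3.2. The second derivative on the strip.** Let $X$ be regular. An orthogonal change of basis preserves (6), so we may take
$$X=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad\sigma_i:=|\lambda_i|,\qquad\sigma_1\ge\dots\ge\sigma_n>0.$$
For $H\in\mathcal S^n$ put $\rho_i:=H_{ii}/\lambda_i$ and
$$\mathcal E(H):=\sum_{i<j}\Big[\frac{j-i}{\sigma_i}H_{ij}^2+\sigma_j^{4/3}\sigma_i^{-1/3}(\rho_i-\rho_j)^2\Big].\tag{8}$$
Our aim is to bound $\Phi_z''[H,H]$ by $\mathcal E(H)$. We begin with the integrand. Define the following functions of $s$:
$$r_i:=\sqrt{\sigma_i^2+s^2},\qquad\theta_i:=\frac{s\sigma_i^2}{r_i^3},\qquad\nu:=\sum_i\theta_i,\qquad\eta:=\max_i\frac{s\sigma_i}{r_i^2}\le\frac12,$$
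$$m_{ij}:=\frac{s^2}{r_i^2r_j^2}+\frac{\eta s}{r_i^2r_j},\qquad Q_s(H):=\sum_{i,j}m_{ij}H_{ij}^2 .$$

LEMMA 3.3. *The derivatives of $g$ with respect to $X$ satisfy*
$$|g'[H]|\lesssim\sqrt{\nu\,Q_s(H)},\qquad|g''[H,H]|\lesssim Q_s(H).$$

PROOF. Let $S_\pm:=(T\mp isI)^{-1}=R_\pm W$ and $U:=W^{-1}H$. We have
$$S_+-S_-=2isA,\qquad S_\pm=(T\pm isI)A,\qquad(\operatorname{Trace}S_\pm)''[H,H]=2\operatorname{Trace}(S_\pm^2US_\pm U).$$
It follows that
$$g'[H]=2s^2\operatorname{Trace}(TA^2U),$$
$$g''[H,H]=-2s^2\operatorname{Trace}\big((I-2s^2A)AU\,AU\big)-4s^2\operatorname{Trace}(TA^2U\,TAU).\tag{9}$$

If $B$ commutes with $T$, then
$$BAW^{-1}=S_+BS_-W^{-1}=D^{-1}\big[(DR_+)WB(R_-D)\big]D^{-1}.\tag{10}$$
By Lemma 3.1, the bracket is $\lesssim\|B\|$ in the spectral norm and $\lesssim\|B\|_F$ in the Frobenius norm. We use (10) for $B=I$, $B=I-2s^2A$, and $B=sTA$. Here $\|s^2A\|=\|sS_+\,sS_-\|\lesssim1$. Also
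$$sTA=(R_+D)\,(sXD^{-2})\,(DR_-)W,$$
so that $\|sTA\|\lesssim\eta$ and $\|sTA\|_F^2\lesssim\sum_is^2\sigma_i^2/r_i^4\le\nu$.

For the remaining factor in (9), Lemma 3.1 gives
$$TAW^{-1}=\tfrac12(R_++R_-)=D^{-1/2}MD^{-1/2}\quad\text{with }\|M\|\lesssim1.$$
The Cauchy–Schwarz inequality for the trace now yields
$$|g'[H]|\lesssim\sqrt\nu\,s\|D^{-1}HD^{-1}\|_F,$$
$$|g''[H,H]|\lesssim s^2\|D^{-1}HD^{-1}\|_F^2+\eta s\|D^{-1}HD^{-1/2}\|_F^2=Q_s(H).\qquad\square$$

Integrating $Q_s(H)$ directly would produce the terms $H_{ii}^2/\sigma_i$. No convex function can dominate these near the singular matrices. The next lemma removes them by subtracting from $H$, at each scale $s$, a suitable multiple of $X$.

LEMMA 3.4. *For regular $X$ and $|\operatorname{Im}z|\le b$, we have $|\Phi_z''[H,H]|\lesssim\mathcal E(H)$.*

PROOF. Define
$$\rho(s):=\frac1\nu\sum_i\theta_i\rho_i,\qquad V(s):=\sum_i\theta_i(\rho_i-\rho)^2,\qquad H_s:=H-\rho(s)X.$$
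For fixed $H$, the function $g'[H]$ is homogeneous of degree $-1$ in $(X,s)$. Euler's identity therefore gives $g''[H,X]=-\partial_s(s\,g'[H])$. Using this for the directions $H$ and $X$, we obtain
$$g''[H,H]=g''[H_s,H_s]-2\rho\,\partial_s(s\,g'[H])+\rho^2\,\partial_s(s\,g'[X]).$$
The function $\rho$ is bounded, and $s\,g'[H]$ and $s\,g'[X]$ vanish at $0$ and at $\infty$. Integration by parts gives
$$\frac\pi2\,\Phi_z''[H,H]=\int_0^\infty\big(g''[H_s,H_s]+2s\rho'\,g'[H_s]\big)\,ds.\tag{11}$$

Now $\nu\rho'=\sum_i\theta_i'(\rho_i-\rho)$ and $|s\theta_i'|\le2\theta_i$, whence $|s\rho'|\le2\sqrt{V/\nu}$. Moreover $m_{ii}\sigma_i^2\le2\theta_i$, so
$$Q_s(H_s)\le2V+\sum_{i\ne j}m_{ij}H_{ij}^2.$$
By Lemma 3.3 and (11),
$$|\Phi_z''[H,H]|\lesssim\int_0^\infty V\,ds+\sum_{i\ne j}H_{ij}^2\int_0^\infty m_{ij}\,ds.\tag{12}$$
We estimate the two parts separately.

*Diagonal part.* The weighted mean $\rho$ minimizes $\sum_i\theta_i(\rho_i-\cdot)^2$. Replacing it by $\rho_l$, where $\theta_l$ is the largest weight, we get
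$$V\le\sum_{i<j}\min(\theta_i,\theta_j)(\rho_i-\rho_j)^2.$$
Furthermore,
$$\int_0^\infty\min(\theta_i,\theta_j)\,ds\le\int_0^\infty\min\Big(\frac s{\sigma_i},\frac{\sigma_j^2}{s^2}\Big)ds=\frac32\,\sigma_j^{4/3}\sigma_i^{-1/3}.$$

*Off-diagonal part.* Let $i<j$, so that $r_i\ge r_j$. Both $m_{ij}$ and $m_{ji}$ are at most $r_i^{-2}+\eta s/(r_ir_j^2)$. The first term has integral $\pi/(2\sigma_i)$. The second has integral at most $1/\sigma_i$ over each of $(0,\sigma_j)$ and $(\sigma_i,\infty)$.

On $(\sigma_{l+1},\sigma_l)$, where $i\le l<j$, we have $\eta\le s/\sigma_l+\sigma_{l+1}/s$ and $s/(r_ir_j^2)\le1/(\sigma_is)$. Each such interval therefore contributes at most $2/\sigma_i$. In total, the integrals of $m_{ij}$ and $m_{ji}$ are at most $6(j-i)/\sigma_i$.

Substituting these estimates in (12) completes the proof. $\square$

We next dominate $\mathcal E$ by the second derivative of a norm. Let
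$$k(x,y):=(|x|^{4/3}+|y|^{4/3})^{3/4},\qquad\psi(\lambda):=\frac12\sum_{i,l=1}^nk(\lambda_i,\lambda_l),$$
and let $\Psi(X)$ be the value of $\psi$ at the eigenvalues of $X$. Since $\psi$ is a symmetric gauge function, $\Psi$ is a norm (Bhatia 1997, Theorem IV.2.1). Clearly $\Psi\le n\|\cdot\|_1$.

LEMMA 3.5. *At every regular $X$, we have $\mathcal E(H)\le c\,\Psi''[H,H]$.*

PROOF. Along $X+tH$ the eigenvalues have derivatives $\dot\lambda_i=H_{ii}$ and $\ddot\lambda_i=2\sum_{j\ne i}H_{ij}^2/(\lambda_i-\lambda_j)$ at $t=0$. The chain rule gives
$$\Psi''[H,H]=\sum_{i<j}\Big[\frac{(\sigma_i\sigma_j)^{4/3}(\rho_i-\rho_j)^2}{3(\sigma_i^{4/3}+\sigma_j^{4/3})^{5/4}}+2\,\frac{\partial_i\psi-\partial_j\psi}{\lambda_i-\lambda_j}\,H_{ij}^2\Big].$$
Since $\sigma_j\le\sigma_i$, the first term is at least $2^{-5/4}/3$ times the corresponding term of (8).

For the second term, note that
$$\partial_i\psi=\operatorname{sgn}(\lambda_i)\sum_l\gamma(\sigma_i/\sigma_l),\qquad\gamma(\tau):=(1+\tau^{-4/3})^{-1/4}.$$
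The derivative $\gamma'(\tau)=\frac13\tau^{-2/3}(1+\tau^{4/3})^{-5/4}$ is positive and decreasing. Hence every $l$ makes a nonnegative contribution to $(\partial_i\psi-\partial_j\psi)/(\lambda_i-\lambda_j)$. Consider $i\le l\le j$, and put $\alpha:=\sigma_i/\sigma_l\ge1$ and $\alpha':=\sigma_j/\sigma_l\le1$.

*Case 1.* $\lambda_i\lambda_j<0$. The contribution is $(\gamma(\alpha)+\gamma(\alpha'))/(\sigma_i+\sigma_j)\ge\gamma(1)/(2\sigma_i)$.

*Case 2.* $\lambda_i\lambda_j>0$. We have
$$\gamma(\alpha)-\gamma(\alpha')\ge\gamma'(2)\big(\min(\alpha,2)-\alpha'\big)\ge\gamma'(2)(\alpha-\alpha')/\alpha.$$
So the contribution is at least $\gamma'(2)/\sigma_i$.

There are $j-i+1$ such indices $l$, and the lemma follows. $\square$

**3.3. Interpolation.** For $\beta>0$ and $k\in\mathbb Z$, put
$$t_k:=\frac{(k+1/2)\pi}\beta,\qquad a_k:=\frac{e^{-t_k^2}}{\beta t_k^2}.$$

THEOREM 3.6. *For each $n\ge2$ there is a positive $\beta\le\frac2\pi\log n+c\log\log(3n)$ with the following property. For every $C\in\mathcal S^n$ with $\|C\|\le1$, the norm*
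$$\phi(X):=\sum_{k\in\mathbb Z}a_k\,\|e^{-t_kC/2}Xe^{-t_kC/2}\|_1+\frac1n\Psi(X)+\|X\|_1\tag{13}$$
*controls $f_C$ on $\mathcal S^n$ and is $(\beta+2)$-Lipschitzian.*

PROOF. The nodes are symmetric about $0$, $\sum_k1/(\beta t_k^2)=\beta$, and $e^{-t^2}\cosh t\le1$. By Lemma 3.2, $\phi\le(\beta+2)\|\cdot\|_1$. Since $\phi$ is a norm, it is $(\beta+2)$-Lipschitzian.

Let $X$ be regular and $q(z):=\Phi_z''[H,H]$. By (7), $q(t)\ge0$ for real $t$, and $q'(0)=-f_C''[H,H]$. By Lemmas 3.4 and 3.5,
$$|q(z)|\le c\,(2e^{|\operatorname{Re}z|}/\varepsilon)^c\,\Psi''[H,H]\qquad(|\operatorname{Im}z|\le b).\tag{14}$$
Integrate
$$\frac{e^{-z^2}q(z)}{z^2\cos\beta z}$$
around the rectangle $|\operatorname{Re}z|\le N\pi/\beta$, $|\operatorname{Im}z|\le b$, and let the integer $N$ tend to infinity. The residues are $q'(0)$ at $0$ and $\pm a_kq(t_k)$ at $t_k$. On the vertical sides $|\cos\beta z|\ge1$, so their contribution tends to zero by (14). On the horizontal sides $|\cos\beta z|\ge\sinh\beta b$ and $|z|\ge1$. Hence, for some absolute constant $c_1\ge1$,
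$$|f_C''[H,H]|\le\sum_ka_k\Phi_{t_k}''[H,H]+\frac{c_1\varepsilon^{-c_1}}{\sinh\beta b}\,\Psi''[H,H].\tag{15}$$
Define $\beta$ by $\sinh\beta b=c_1\varepsilon^{-c_1}n$. Since $1/b\le2/\pi+\varepsilon$, this $\beta$ satisfies the stated bound.

Now consider a line through a regular matrix. All but finitely many of its points are regular, because the determinant times the discriminant is a nonzero polynomial on it. Between the exceptional points, (14) allows us to differentiate (13) twice term by term. By (15), the functions $\phi\pm f_C$ have nonnegative second derivatives there.

To treat an exceptional point, write
$$\phi\pm f_C=(\phi-\|\cdot\|_1)+\langle I\pm C,|\cdot|\rangle.$$
The first summand is convex. By (5) and $I\pm C\succeq0$, the right derivative of the second summand along the line is at least its left derivative. Thus $\phi\pm f_C$ are convex on the whole line. Regular matrices are dense, so by continuity $\phi\pm f_C$ are convex on $\mathcal S^n$. $\square$

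**4. Lower bounds.** Let $\Gamma$ be the $m\times m$ matrix with zero diagonal and $\Gamma_{jk}=1/(\pi(j-k))$ for $j\ne k$. Hilbert's inequality states that $\|\Gamma\|\le1$ (Hardy, Littlewood, and Pólya 1952, Theorem 294). We shall also use
$$\frac1m\sum_{1\le k<j\le m}\Gamma_{jk}=\frac1\pi\Big(\sum_{k=1}^m\frac1k-1\Big)\ge\frac{\log m-1}\pi.\tag{16}$$

**4.1. A single entry.** In this subsection rows and columns are numbered from $0$, and $f(X):=|X|_{00}$. A matrix is identified with the larger matrices obtained by appending zero rows and columns.

DEFINITION 4.1. A *chain of order $d$* is a finite sequence
$$Y_j=\begin{pmatrix}0&y^T\\y&A_j\end{pmatrix},\qquad0=A_0\preceq A_1\preceq\dots\preceq A_J\preceq\tfrac32I,$$
where $y\in\mathbb R^d$ is a unit vector and $A_j\in\mathcal S^d$. Its *variation* is $\sum_{j=1}^J|f(Y_j)-f(Y_{j-1})|$.

We first show that $f$ can oscillate considerably along a chain.

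LEMMA 4.2. *For each $m\ge1$ there is a chain of order $m+1$ with variation at least $(\log m-1)/400$.*

PROOF. In $\mathbb R^{m+1}$, with coordinates $1,\dots,m+1$, let $y:=e_{m+1}$. For $1\le j\le m$ let
$$p_j:=m^{-1/2}y+e_j,\qquad q_j:=\sum_{k=1}^m\Gamma_{jk}e_k,\qquad h_{2j-1}:=p_j+q_j,\qquad h_{2j}:=p_j-q_j.$$
Put $G_l:=\sum_{i\le l}h_ih_i^T$ for $0\le l\le2m$. The Gram matrix of the $p_j$ has norm $2$, so
$$G_{2m}=2\sum_jp_jp_j^T+2\sum_jq_jq_j^T\preceq6I.$$
We have $h_l^Ty=m^{-1/2}$ and $G_{2j-2}\,y=2m^{-1/2}\sum_{k<j}p_k$. For $k<j$ we also have $h_{2j-1}^Tp_k=1/m+\Gamma_{jk}$. Therefore
$$\|G_{2j-1}y\|^2-\|G_{2j-2}y\|^2\ge2m^{-1/2}h_{2j-1}^TG_{2j-2}\,y\ge\frac4m\sum_{k<j}\Gamma_{jk}.\tag{17}$$

Define
$$B_l:=I-G_l/12,\qquad\alpha_l:=y^TB_ly,\qquad A_l:=B_l^{-1}-\alpha_lI.$$
The $B_l$ decrease from $I$ and remain $\succeq I/2$. The $\alpha_l$ decrease from $1$ and remain $\ge1/2$. Hence the $A_l$ define a chain $Y_l$.

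The vector $(1,-B_ly)$ is an eigenvector of $Y_l$ with eigenvalue $-\alpha_l$. This is the only negative eigenvalue, because $A_l\succeq0$. Consequently
$$f(Y_l)=\frac{2\alpha_l}{1+\|B_ly\|^2},\qquad\text{that is,}\qquad\frac1{f(Y_l)}=1+\frac{\|G_ly\|^2}{288\,\alpha_l}\le\frac54.$$
From $l=2j-2$ to $l=2j-1$, the reciprocal $1/f$ thus increases by at least $1/288$ times the left side of (17). Since $f\ge4/5$, the value of $f$ changes by at least $1/450$ times that quantity. By (16) and (17), the variation is at least $4(\log m-1)/(450\pi)$, which proves the lemma. $\square$

A chain has trace norm of order $d$, so its variation does not immediately restrict a control function. The main lemma overcomes this by placing the chain below many widely separated eigenvalues.

LEMMA 4.3. *Let $n\ge d^2+2$, and suppose that an $L$-Lipschitzian function controls $f$ on $\mathcal S^n$. Then every chain of order $d$ has variation at most $7L$.*

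PROOF. Let $\mathcal O_k$ be the group of orthogonal matrices on the coordinates $0,\dots,k$ that fix $e_0$. Conjugation by $\mathcal O_k$ leaves $f$ invariant. By Proposition 2.3(c) and averaging over $\mathcal O_{n-1}$, there is a sublinear, $\mathcal O_{n-1}$-invariant, $L$-Lipschitzian control function $\phi_{n-1}$ on $\mathcal S^n$. For $k=n-1,\dots,1$ define recursively
$$w_k:=\phi_k(E_k),\qquad\phi_{k-1}(Y):=\phi_k'(E_k;Y)\quad(Y\in\mathcal S^k).$$
Here $Y$ occupies the coordinates $0,\dots,k-1$, so $f(E_k+\tau Y)=\tau f(Y)$ for $\tau>0$. It follows inductively that $\phi_k$ is sublinear, $\mathcal O_k$-invariant, and $L$-Lipschitzian, and that it controls $f$ on $\mathcal S^{k+1}$. In particular, $|w_k|\le L$.

*Step 1.* We claim that, for $Y\in\mathcal S^k$ and $P\succeq0$ supported on the coordinates $1,\dots,k-1$,
$$|f(Y+P)-f(Y)|\le w_k\operatorname{Trace}P-\phi_{k-1}(Y+P)+\phi_{k-1}(Y).\tag{18}$$
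By telescoping, it suffices to take $P=hh^T$. For small $\tau>0$ let
$$X_\pm:=(e_k\pm\sqrt\tau h)(e_k\pm\sqrt\tau h)^T+\tau Y.$$
The midpoint of $X_+$ and $X_-$ is $E_k+\tau(Y+P)$. At the midpoint, $f$ equals $\tau f(Y+P)$ and $\phi_k$ equals $w_k+\tau\phi_{k-1}(Y+P)+o(\tau)$.

A rotation in $\mathcal O_k$ through an angle $O(\sqrt\tau)$ carries $X_\pm$ to
$$(1+\tau\|h\|^2)E_k+\tau Y+O(\tau^{3/2}).$$
By invariance, homogeneity, and Lipschitz continuity,
$$f(X_\pm)=\tau f(Y)+o(\tau),\qquad\phi_k(X_\pm)=(1+\tau\|h\|^2)w_k+\tau\phi_{k-1}(Y)+o(\tau).$$
Substitute these in (3), divide by $\tau$, and let $\tau\downarrow0$. This proves (18). The choice $Y=0$, $P=E_{k-1}$ shows that $w_{k-1}\le w_k$ for $k\ge2$.

*Step 2.* Let $k>d$, and let $P\succeq0$ be supported on the coordinates $1,\dots,d$. We claim that
$$\phi_{k-1}(P)\ge w_{k-d}\operatorname{Trace}P.\tag{19}$$
Convexity and homogeneity give $\phi_l(aE_l+Y)\ge aw_l+\phi_{l-1}(Y)$ for $a\ge0$ and $Y\in\mathcal S^l$. By invariance we may replace $P$ by $\sum_{l=k-d}^{k-1}a_lE_l$, where $a_l\ge0$. Applying the preceding inequality $d$ times gives $\phi_{k-1}(P)\ge\sum_la_lw_l$. Now (19) follows from the monotonicity of the $w_l$.

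*Step 3.* The $d$ differences $w_k-w_{k-d}$, for $k=d+1,2d+1,\dots,d^2+1$, add up to at most $2L$. Fix such a $k$ with $w_k-w_{k-d}\le2L/d$.

Given a chain, put $P:=Y_J-Y_0$. Then $\operatorname{Trace}P\le3d/2$ and $\|Y_0\|_1=2$. Summing (18) along the chain and using (19), we bound the variation by
$$w_k\operatorname{Trace}P-\phi_{k-1}(Y_0+P)+\phi_{k-1}(Y_0)\le(w_k-w_{k-d})\operatorname{Trace}P+2L\|Y_0\|_1\le7L.\qquad\square$$

THEOREM 4.4. *For every $n\ge1$ and every unit vector $u\in\mathbb R^n$, we have $\operatorname{dc}(uu^T)\ge c\log(3n)$.*

PROOF. We may take $u=e_0$. For $n\ge6$, apply Lemmas 4.2 and 4.3 with $m=\lfloor\sqrt{n-2}\rfloor-1$ to obtain $\operatorname{dc}(uu^T)\ge(\log m-1)/2800$. For small $n$, use $\operatorname{dc}(uu^T)\ge1$ from Proposition 2.3(d). $\square$

**4.2. Arbitrary linear functionals.** We can now prove (1) and (2).

THEOREM 4.5. *There are absolute constants $c,c_1>0$ such that, for all $n\ge2$ and $C\in\mathcal S^n$,*
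$$c_1\big(\|C\|+\omega(C)\log n\big)\le\operatorname{dc}(C)\le\|C\|+\omega(C)\Big(\frac1\pi\log n+c\log\log(3n)\Big).$$

PROOF. Write $C=\mu_0I+\frac12\omega(C)C_0$ with $|\mu_0|\le\|C\|$ and $\|C_0\|\le1$. The upper bound follows from Theorem 3.6 and Proposition 2.3(a).

For the lower bound, let $\gamma_1\ge\dots\ge\gamma_n$ be the eigenvalues of $C$, let $v_1,\dots,v_n$ be corresponding orthonormal eigenvectors, and let $\mu$ be the median eigenvalue (the mean of the two middle ones if $n$ is even). Replacing $C$ by $-C$ if necessary, we may assume $\gamma_1-\mu\ge\omega(C)/2$.

Put $r:=\lfloor n/2\rfloor$ and $x_1:=v_1$. For $2\le j\le r$, choose a unit vector $x_j$ in the span of $v_j$ and $v_{n+1-j}$ with $x_j^TCx_j=\mu$. The matrix $U:=(x_1,\dots,x_r)$ has orthonormal columns, and
$$U^TCU=\mu I+(\gamma_1-\mu)E_1.$$
By Theorem 4.4 and Proposition 2.3,
$$\tfrac c2\,\omega(C)\log(3r)\le\operatorname{dc}(U^TCU)+|\mu|\le2\operatorname{dc}(C).$$
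Since $3r\ge n$ and $\operatorname{dc}(C)\ge\|C\|$, the proof is complete. $\square$

THEOREM 4.6. *For all $n\ge2$,*
$$\frac2\pi\log n-c\le\sup_{\|C\|\le1}\operatorname{dc}(C)\le\frac2\pi\log n+c\log\log(3n).$$

PROOF. The upper bound is Theorem 3.6. The lower bound comes from the classical example for the Lipschitz constant. By Proposition 2.3(b) we may assume $n=2m$. Let $e\in\mathbb R^m$ be the vector of ones, let $\Lambda:=\operatorname{diag}(\tau,\tau^2,\dots,\tau^m)$ with $0<\tau<1$, and put
$$X:=\begin{pmatrix}\Lambda&0\\0&-\Lambda\end{pmatrix},\qquad H:=\frac1m\begin{pmatrix}0&ee^T\\ee^T&0\end{pmatrix},\qquad C:=\begin{pmatrix}0&\Gamma\\\Gamma^T&0\end{pmatrix}.$$
Then $\|C\|\le1$ and $\|H\|_1=2$. By (4), as $\tau\downarrow0$,
$$f_C'[H]=\frac2m\sum_{j,k}\frac{\tau^j-\tau^k}{\tau^j+\tau^k}\,\Gamma_{jk}\longrightarrow-\frac4m\sum_{k<j}\Gamma_{jk}.$$
By (16), the Lipschitz constant of $f_C$ is at least $\frac2\pi(\log m-1)$. Now apply Proposition 2.3(d). $\square$

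**5. Some consequences.** Affine terms do not affect control functions. The results therefore pass at once to the semidefinite projection.

COROLLARY 5.1. *The infimum of the Lipschitz constants of control functions of $\langle C,[X]_+\rangle$ is $\operatorname{dc}(C)/2$. For $n\ge2$ and each entry of $|X|$ or $[X]_+$, diagonal or not, this infimum lies between two absolute multiples of $\log n$.*

PROOF. Use $[X]_+=(X+|X|)/2$. An entry corresponds to $C=(e_ie_j^T+e_je_i^T)/2$, for which $\omega(C)=1$ and $\|C\|\le1$. $\square$

The next statement concerns the semismoothness remainder
$$\Delta(X,H):=F(X+H)-F(X)-F'(X+H;H),\qquad F(X)=|X|.$$
The constant in the estimate $\Delta(X,H)=O(\|H\|^2)$ of Sun and Sun (2002) deteriorates as a nonzero eigenvalue of $X$ approaches zero. After integration along a line, no such dependence remains.

COROLLARY 5.2. *For all $C,X,H\in\mathcal S^n$ and $\tau>0$,*
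$$\int_{-\infty}^\infty\big|\langle C,\Delta(X+tH,\tau H)\rangle\big|\,dt\le\operatorname{dc}(C)\,\|H\|_1\,\tau^2.$$

PROOF. Let $\phi$ be an $L$-Lipschitzian control function of $f_C$, and put $\varphi(t):=\phi(X+tH)$. By the convexity of $\phi\pm f_C$, the integrand is at most
$$\tau\varphi_+'(t+\tau)-\varphi(t+\tau)+\varphi(t)=\int_0^\tau\big(\varphi_+'(t+\tau)-\varphi_+'(t+r)\big)\,dr.$$
The total increase of $\varphi_+'$ is at most $2L\|H\|_1$. Integration in $t$ gives the bound $L\|H\|_1\tau^2$. $\square$

Finally, the lower bound rules out any decomposition in infinite dimensions, even locally and even for a single entry.

COROLLARY 5.3. *Let $C$ be a bounded self-adjoint operator on an infinite-dimensional real Hilbert space. Then $\operatorname{Trace}(C|X|)$ is a difference of two continuous convex functions on some open ball of the space of self-adjoint trace-class operators if and only if $C$ is a multiple of the identity.*

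PROOF. Sufficiency is clear. Suppose that $C$ is not a multiple of $I$ and that such a decomposition exists. Continuous convex functions are locally Lipschitzian. Hence, on a smaller ball, $f_C$ has an $L$-Lipschitzian control function $\phi$ for some $L$. This ball contains an operator $X_0$ of finite rank.

We may assume that the quadratic form of $C$ is not constant on the unit sphere of $\ker X_0$. Indeed, suppose that it equals $\mu$ there. Take a unit vector $x\in\ker X_0$ and a vector $v$ at which the form of $C-\mu I$ is nonzero. This form is then nonzero at $x+tv$ for small $t\ne0$. Conjugate $X_0$ by the small plane rotation that carries $x$ to the direction of $x+tv$. The new kernel contains $x+tv$, as well as all vectors of $\ker X_0$ orthogonal to $x$ and $v$, so it has the required property.

Consequently there is $\omega_0>0$ such that, for every $n\ge2$, some $n$-dimensional subspace of $\ker X_0$ carries a compression $C_n$ of $C$ with $\omega(C_n)\ge\omega_0$. For $Y$ supported on this subspace, $|X_0+Y|=|X_0|+|Y|$. Thus $\phi(X_0+\cdot)$ controls $f_{C_n}$ near $0$. Proposition 2.3(c) and Theorem 4.5 give $L\ge c_1\omega_0\log n$ for every $n$, which is impossible. $\square$

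**6. Final remarks.** We have determined, up to absolute factors, the dc constant of every linear functional of the absolute value and of the semidefinite projection on $\mathcal S^n$. We have also found the exact leading term of the largest of these constants. Two finer questions are left open. One is whether the $\log\log n$ term in Theorem 4.6 can be replaced by a constant. The other is the leading coefficient for a single entry, for which Theorem 4.5 gives the upper bound $1/\pi$, while the lower bound of §4.1 is much smaller.
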